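# Blackwell Q-learning Without a Policy Step Size: Only the Rate $1/\sqrt k$ Can Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackwell $Q$-learning, due to Li, Peng and Zhu, couples an expected-SARSA table with a regret-driven policy, and separates the two by a second sequence of step sizes. This work asks what happens when that sequence is removed and the policy is produced by a parameter-free Blackwell strategy, regret matching$^+$. For regular table step sizes $\alpha_k$ we give an exact answer. The scheme converges almost surely, on every finite MDP and under every persistently exploring behavior, if and only if $\alpha_k$ is *not* of order $1/\sqrt k$. The guarantee concerns the last iterate along a single trajectory, and the policy is exactly optimal after finitely many steps. In particular, $\alpha_k=k^{-\theta}$ works for every $\theta\in(0,1]$ except $\theta=1/2$, where the scheme can cycle on a deterministic three-state MDP.

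## I. Introduction

Learning in a Markov decision process (MDP) involves evaluating a policy and improving it. When both are done at once, the usual safeguard is to run them on different timescales. Actor-critic methods make the policy slower than the value estimate [1], and critic-actor methods make it faster [2].

Online optimization offers a way to improve a policy with no step size at all. Blackwell approachability [3] leads to regret matching [4] and to its clipped version, regret matching$^+$ [5]. Li, Peng and Zhu [6] view each state of an MDP as a Blackwell game whose payoffs are $Q$-values, and use cumulative regret matching for offline planning. For online learning they replace it by a policy average with step sizes $\beta(k)=o(\alpha(k))$. This raises a question. If the cumulative Blackwell strategy is kept, so that nobody sets the speed of the policy, which step sizes may the table use?

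Earlier results do not answer it. Kash, Sullins and Hofmann [7] run a no-regret learner at each state. With bandit feedback they prove convergence of averages in expectation when states are drawn uniformly, and they leave open a stronger guarantee under more natural state selection. The last-iterate results of [8] use exact advantages. Single-loop actor-critic analyses such as [9] prescribe the actor's step sizes, and the no-regret actors of [10] are assumed to move slowly. In potential games with exact payoffs, regret matching$^+$ approaches equilibrium and has bounded regret [11]–[13]. Here the payoffs come from a noisy, lagging table, and the regret can grow like $\sqrt k$. The policy can therefore be slower than the table at some states and faster at others.

In this paper, we determine the admissible step sizes. Our contributions are as follows. 1) We prove almost sure convergence whenever $\alpha_k\sqrt k$ has a subsequence tending to $0$ or to $\infty$. 2) We give a counterexample for every remaining regular sequence, whatever its constants. 3) We show that clipping matters: plain regret matching can fail at $\alpha_k=k^{-\theta}$ for every $\theta\in[1/2,1)$.

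Section II gives the background. Section III presents the scheme and proves convergence. Section IV contains the counterexamples, and Section V concludes.

## II. Background

### A. Markov Decision Process

Consider a finite MDP $\langle\mathcal S,\mathcal A,\mathbb P,r,\gamma\rangle$ with $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. Action sets may depend on the state and have at most $m$ elements. We write $(\mathbb PV)(s,a)=\sum_{s'}\mathbb P(s'|s,a)V(s')$ and $Q(s)=[Q(s,a)]_a$. An unmarked norm is the maximum norm.

The optimal values are $V^*$ and $Q^*=r+\gamma\mathbb PV^*$. An action is *suboptimal* at $s$ if $Q^*(s,a)<V^*(s)$. A policy is optimal exactly when it uses no suboptimal action. We use the standard fact that, for a Bellman operator $\mathcal T$ with fixed point $V^\circ$ and constants $\epsilon,\epsilon'\ge0$,

$$-\epsilon\le \mathcal TV-V\le\epsilon'\quad\Longrightarrow\quad -H\epsilon\le V^\circ-V\le H\epsilon'. \tag{1}$$

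### B. Blackwell Approachability

A player who uses the mixed action $\pi$ against a payoff vector $q$ incurs the regret vector $g=q-\langle\pi,q\rangle\mathbf 1$. Regret matching$^+$ stores a vector $R\ge0$, initially zero, and updates

$$R'=[R+g]^+,\qquad \pi'=R'/\|R'\|_1. \tag{RM+}$$

If $R'=0$, it keeps $\pi'=\pi$. The next lemma collects known properties, see [11], [13].

**Lemma 1.** *Let $\rho=\|R\|_2$, $\rho'=\|R'\|_2$ and $h=\max_a g_a\ge0$. Then*

1. $h^2\le\|R'-R\|_2^2\le\rho'^2-\rho^2\le\|g\|_2^2$;
2. $\langle\pi'-\pi,q\rangle\ge0$;
3. $\|\pi'-\pi\|_1\le2\|g\|_1/\rho$ *if $\rho>0$.*

*Proof.* Blackwell's condition $\langle R,g\rangle=0$ holds by construction. It gives $\rho'^2\le\|R+g\|_2^2=\rho^2+\|g\|_2^2$. Since $R'\ge R+g$, it also gives $\langle R,R'-R\rangle\ge0$, which is the middle inequality. A coordinate maximizing $g$ increases by exactly $h$, which completes the first claim.

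Each coordinate of $R'-R$ lies between $0$ and the corresponding coordinate of $g$. Hence $\langle R',g\rangle=\langle R'-R,g\rangle\ge0$, proving the second claim. The third follows from $\|\pi'-\pi\|_1\le2\|R'-R\|_1/\|R'\|_1$. ∎

For bounded payoffs, $R$ has size $O(\sqrt k)$ after $k$ rounds and dominates the cumulative regret. So (RM+) is a Blackwell strategy: the average regret approaches the nonpositive orthant.

## III. Blackwell Q-learning with One Step Size

### A. The Scheme: Online Learning

The agent follows one trajectory $(s_k,a_k)_{k\ge1}$. Let $\mathcal F_k$ be the history up to and including $(s_k,a_k)$. Given $\mathcal F_k$, the next state has law $\mathbb P(\cdot|s_k,a_k)$, and the observed reward $\hat r_k$ has mean $r(s_k,a_k)$. Observed rewards are uniformly bounded.

Start from any $Q_1$ and $\pi_1$, with $R_1=0$. Define

$$V_k(s)=\langle\pi_k(s),Q_k(s)\rangle,\qquad g_k(s,a)=Q_k(s,a)-V_k(s).$$

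At time $k$ the agent performs

$$Q_{k+1}(s_k,a_k)=(1-\alpha_k)Q_k(s_k,a_k)+\alpha_k\big[\hat r_k+\gamma V_k(s_{k+1})\big], \tag{2}$$

$$R_{k+1}(s_k)=[R_k(s_k)+g_k(s_k)]^+, \tag{3}$$

and obtains $\pi_{k+1}(s_k)$ from (RM+). All other entries are unchanged. Equation (2) is the expected-SARSA update used in [6]. Equation (3) replaces the slow policy average of that paper.

**Definition 1 (Exploring Behavior).** The rule for choosing actions is *exploring* if there are an integer $B$ and $p>0$ with the following property. For every $k$ and every state-action pair, the probability given $\mathcal F_k$ that the pair is visited at one of the times $k+1,\dots,k+B$ is at least $p$.

The rule may otherwise depend arbitrarily on the history. In a communicating MDP, one example is to follow $\pi_k$ but take a uniformly random action with a fixed positive probability.

**Definition 2 (Regular Step Sizes).** A deterministic sequence $\alpha_k\in(0,1]$ is *regular* if $\alpha_k$ is nonincreasing, $k\alpha_k$ is nondecreasing, and $\alpha_k\log k\to0$. It is *critical* if there are $c_1,c_2>0$ with $c_1\le\alpha_k\sqrt k\le c_2$ for all $k$.

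In this section the behavior is exploring and the step sizes are regular. The letter $C$ denotes constants depending only on the MDP, the reward bound, $Q_1$, $B$, $p$ and $\alpha_1$. Put

$$\rho_k(s)=\|R_k(s)\|_2,\qquad h_k(s)=\max_a g_k(s,a),\qquad h_k=\max_s h_k(s).$$

Thus $h_k$ measures how far the policy is from being greedy for the table.

The tables are bounded by (2). By Lemma 1, $\rho_k(s)$ is nondecreasing and at most $C\sqrt k$. Since $R_k\ge0$, summing (3) bounds the regret on every interval, a known benefit of clipping [14]:

$$\sum_{u\le k<v,\ s_k=s}g_k(s,a)\le R_v(s,a)\le C\sqrt v. \tag{4}$$

### B. Tracking and Absorption

By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, a bounded martingale difference sequence $\xi_k$ almost surely satisfies

$$\Big|\sum_{u\le k<v}\xi_k\Big|\le C\sqrt{(v-u)\log v}\quad\text{for all large }v\text{ and all }u<v. \tag{5}$$

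Lemmas 2 and 3 apply (5) to finitely many sequences. We fix a sample path on which all these bounds hold. The rest of the argument is pathwise.

**Lemma 2.** *Let $\nu=p/(2B)$. Along any sequence of intervals $I=[u,v)$ with $|I|/\log v\to\infty$, every pair is eventually visited at least $\nu|I|$ times in $I$. Moreover, for every $s$,*

$$\sum_{k\in I}h_k(s)\le C\sum_{k\in I,\ s_k=s}h_k(s)+o(|I|).$$

*Proof.* Fix $(s,a)$, and let $\chi_k$ indicate a visit to it at one of the times $k+1,\dots,k+B$. For bounded adapted $f_k\ge0$, the terms $f_k(\chi_k-\mathbb E[\chi_k|\mathcal F_k])$ are martingale differences along each residue class modulo $B$. Hence

$$p\sum_{k\in I}f_k\le\sum_{k\in I}f_k\chi_k+o(|I|).$$

Taking $f_k=1$ gives the visit count, since each visit is counted at most $B$ times.

Now take $f_k=h_k(s)$. If $\chi_k=1$, the first visit $k'\ge k$ to $s$ satisfies $k'\le k+B$. Nothing stored at $s$ changes before that visit, so $h_k(s)=h_{k'}(s)$. Each $k'$ is counted at most $B+1$ times, and those beyond $I$ contribute $O(1)$. ∎

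The *block* starting at $n$ is the interval $[n,n+\lceil1/\alpha_n\rceil)$. By regularity it lies in $[n,Cn]$, its step sizes lie in $[\alpha_n/C,\alpha_n]$, and its length divided by $\log n$ tends to infinity. The step sizes in a block sum to at most $2$. By Lemma 2, in every late block those applied to any given pair sum to at least a constant $c>0$.

The next lemma adapts the usual contraction argument for $Q$-learning [15] to a moving reference. The reference need not be adapted to $\mathcal F_k$.

**Lemma 3.** *There is $\lambda\in(0,1)$ such that the following holds for all large $n_0$. Cut an interval $[n_0,N)$ into consecutive blocks $I_j=[n_j,n_{j+1})$, the last possibly incomplete. Let $\tilde V_k$ be any vectors, and put $\tilde Q_k=r+\gamma\mathbb P\tilde V_k$ and $e_k=\|Q_k-\tilde Q_k\|$. Suppose that $\|V_k-\tilde V_k\|\le e_k+d_k$ with $d_k\ge0$, and define*

$$w_j=\sqrt{\alpha_{n_j}\log n_j}+\sum_{k\in I_j}\big(\alpha_kd_k+\|\tilde Q_{k+1}-\tilde Q_k\|\big).$$

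*Then, for $n_j\le k\le n_{j+1}$,*

$$e_k\le\lambda^je_{n_0}+C\sum_{i\le j}\lambda^{j-i}w_i. \tag{6}$$

*Proof.* Consider one block $I_j$, and write $n=n_j$ and $E_k=Q_k-\tilde Q_k$. Let $\mathbf 1_k$ be the unit vector of $(s_k,a_k)$. The noise

$$\xi_k=\hat r_k+\gamma V_k(s_{k+1})-(r+\gamma\mathbb PV_k)(s_k,a_k)$$

is a bounded martingale difference that does not involve the reference. Write $\mathbb P(V_k-\tilde V_k)(s_k,a_k)=e_k'+d_k'$ with $|e_k'|\le e_k$ and $|d_k'|\le d_k$. Then

$$E_{k+1}=E_k+\alpha_k\big(\gamma e_k'-E_k(s_k,a_k)\big)\mathbf 1_k+\zeta_k,$$

where $\zeta_k=\alpha_k(\xi_k+\gamma d_k')\mathbf 1_k-(\tilde Q_{k+1}-\tilde Q_k)$. Apply (5) to each coordinate of $\xi_k\mathbf 1_k$ and sum by parts. This shows that the partial sums of $\zeta_k$ in the block have norm at most $w:=Cw_j$.

Set $\hat E_k=E_k-\sum_{n\le i<k}\zeta_i$. At time $k$ only the visited coordinate of $\hat E_k$ changes. It is averaged, with weight $\alpha_k$, with a target of absolute value at most $\gamma\|\hat E_k\|+2w$. By induction $\|\hat E_k\|\le e_n+2Hw$, so all targets have absolute value at most $\gamma e_n+2Hw$.

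At the end of a complete block, each coordinate retains weight at most $\exp(-c)$ on its initial value. Put $\lambda=\gamma+(1-\gamma)\exp(-c)$. We obtain $e_k\le e_n+Cw_j$ within the block, and $e_{n_{j+1}}\le\lambda e_n+Cw_j$ if it is complete. Iterating proves (6). ∎

We next show that it suffices to come close to the solution along a subsequence.

**Lemma 4.** *Suppose that*

$$\liminf_{k\to\infty}\big(\|Q_k-Q^*\|+h_k\big)=0. \tag{7}$$

*Then $Q_k\to Q^*$, and $\pi_k$ is optimal for all large $k$.*

*Proof.* Let $e_k=\|Q_k-Q^*\|$. Let $\sigma_k$ be the largest probability, over states, that $\pi_k$ assigns to the set of suboptimal actions. Let $\Delta$ be the least positive value of $V^*(s)-Q^*(s,a)$, or $1$ if there is none. Then

$$\Delta\sigma_k\le h_k+2e_k,\qquad \|V_k-V^*\|\le e_k+C\sigma_k.$$

So there is $\eta>0$ such that $e_k,\sigma_k\le\eta$ implies $g_k(s,a)\le-\Delta/2$ for all suboptimal pairs.

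Suppose $e_i,\sigma_i\le\eta$ for $n\le i<k$. During this period no suboptimal coordinate of $R$ increases, and no $\rho(s)$ decreases. If $\rho_n(s)>0$, the suboptimal probability at $s$ therefore stays at most

$$\sigma_n\|R_n(s)\|_1/\rho_n(s)\le\sqrt m\,\sigma_n.$$

If $\rho_n(s)=0$, that probability is unchanged or becomes zero. Thus $\sigma_i\le\sqrt m\,\sigma_n$ for $n\le i\le k$. Lemma 3 with reference $V^*$ and $d_i=C\sigma_i$ gives

$$e_k\le e_n+C\Big(\sigma_n+\sup_{i\ge n}\sqrt{\alpha_i\log i}\Big).$$

By (7), we can choose a large $n$ for which both bounds are below $\eta$. By induction, $e_k,\sigma_k\le\eta$ for all $k\ge n$.

Each later visit lowers every suboptimal coordinate at the visited state by at least $\Delta/2$, or sets it to zero. So these coordinates eventually vanish. This proves eventual optimality at each state where $R(s)$ is ever nonzero. If $R(s)$ is always zero, then $g_k(s)\le0$ at each visit. Since $\langle\pi_k(s),g_k(s)\rangle=0$, the constant policy at $s$ uses only actions with $g_k(s,a)=0$, and these are not suboptimal.

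Hence $\sigma_k=0$ eventually, and (6) gives $e_k\to0$. ∎

### C. Convergence

#### 1) Convergence with a slow table

If the table barely moves in $\sqrt k$ steps, then (4) forces the policy to be nearly greedy most of the time.

**Lemma 5.** *If $\liminf_k\alpha_k\sqrt k=0$, then (7) holds.*

*Proof.* Let $n\to\infty$ along a sequence with $\alpha_n\sqrt n\to0$. Fix $J$, and let $I$ be the union of $J$ consecutive blocks starting at $n$. It has length $\Theta(1/\alpha_n)$ and ends at time $O(n)$, with constants depending on $J$.

Put $L=\lceil(\sqrt n/\alpha_n)^{1/2}\rceil$, so that $\sqrt n=o(L)$ and $\alpha_nL\to0$. Cut $I$ into pieces of length between $L$ and $2L$. On each piece the table varies by $O(\alpha_nL)=o(1)$. If $a$ is greedy at $s$ at the start of a piece, then $h_k(s)\le g_k(s,a)+o(1)$ throughout it.

By (4), the sum of $h_k(s)$ over the visits to $s$ in a piece is $o(L)$, uniformly over pieces. Summing and applying Lemma 2 gives

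$$\sum_{k\in I}h_k=o(1/\alpha_n).$$

Apply Lemma 3 with reference $V^*$ and $d_k=h_k$. Every $w_j$ is $o(1)$, so $\|Q_k-Q^*\|\le C\lambda^{J-1}+o(1)$ throughout the last block. That block contains a time with $h_k=o(1)$. Since $J$ is arbitrary, (7) follows. ∎

#### 2) Convergence with a fast table

In the opposite case we cannot treat the policy as slow, because a state with small regret may change its policy in a single step. We show instead that such states are nearly greedy. The table then tracks an auxiliary MDP in which those states optimize and the others follow the current policy.

**Lemma 6.** *If $\limsup_k\alpha_k\sqrt k=\infty$, then (7) holds.*

*Proof.* Let $n\to\infty$ along a sequence with $\alpha_n\sqrt n\to\infty$, and fix an integer $K\ge1$. Asymptotic notation may depend on $K$ and on the path, but $C$ does not.

*Splitting the states.* The interval $[n,2n)$ contains at least $\sqrt n/(2K^2)$ disjoint intervals of length $K^2\lfloor\sqrt n\rfloor$. Since $\sum_s\rho_{2n}(s)\le C\sqrt n$, one of them, $I=[t,t')$, satisfies

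$$\rho_{t'}(s)-\rho_t(s)\le CK^2\quad\text{for all }s.$$

Pass to a subsequence on which every $\rho_t(s)/\sqrt n$ converges. Let $F$ be the set of states where the limit is positive. For $s\in F$, Lemma 1 gives

$$\|\pi_{k+1}(s)-\pi_k(s)\|_1=O(n^{-1/2}),\qquad k\in I. \tag{8}$$

For $s\notin F$, it gives

$$\sum_{k\in I,\ s_k=s}h_k(s)^2\le\rho_{t'}(s)^2-\rho_t(s)^2\le CK^2\big(2\rho_t(s)+CK^2\big)=o(\sqrt n).$$

Put $d_k=\max_{s\notin F}h_k(s)$, with $d_k=0$ if $F=\mathcal S$. The Cauchy–Schwarz inequality and Lemma 2 yield

$$\sum_{k\in I}d_k=o(\sqrt n). \tag{9}$$

*The auxiliary MDP.* Let $\mathcal T_k$ be the Bellman operator that averages with $\pi_k$ on $F$ and maximizes elsewhere. Let $\tilde V_k$ be its fixed point, and define $\tilde Q_k$ and $e_k$ as in Lemma 3. Then $\|V_k-\tilde V_k\|\le e_k+d_k$.

The vector $\mathcal T_{k+1}\tilde V_k-\tilde V_k$ is zero if $s_k\notin F$. Otherwise its only possibly nonzero entry is

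$$A_k=\langle\pi_{k+1}(s_k)-\pi_k(s_k),\tilde Q_k(s_k)\rangle.$$

By (8), $|A_k|=O(n^{-1/2})$. By Lemma 1, the same inner product with $Q_k$ in place of $\tilde Q_k$ is nonnegative. Hence $A_k\ge-O(n^{-1/2})e_k$. From (1) we obtain

$$\|\tilde V_{k+1}-\tilde V_k\|=O(n^{-1/2}),\qquad \tilde V_{k+1}\ge\tilde V_k-O(n^{-1/2})e_k. \tag{10}$$

*Tracking.* The interval $I$ consists of $\Theta(\alpha_n\sqrt n)$ blocks, each of length $O(1/\alpha_n)$. By (9), (10) and $\alpha_k\log k\to0$,

$$\sum_jw_j=o(\alpha_n\sqrt n)+O(1)=o(\alpha_n\sqrt n).$$

Summing (6) over $I$ therefore gives

$$\sum_{k\in I}e_k\le\frac C{\alpha_n}\Big(1+\sum_jw_j\Big)=o(\sqrt n). \tag{11}$$

By (10) and (11), the decreases of each coordinate of $\tilde V_k$ on $I$ sum to $o(1)$. As $\|\tilde V_k\|\le C$, it follows that $\sum_{k\in I}\|\tilde V_{k+1}-\tilde V_k\|\le C$ for large $n$.

*Optimality.* Cut $I$ into $K$ equal pieces. On one of them, $I'$, both $\tilde V_k$ and $\tilde Q_k$ vary by at most $C/K$. By (9) and (11), some $i\in I'$ has $e_i+d_i=o(1)$. For every pair and every $k\in I'$,

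$$g_k(s,a)\ge\tilde Q_i(s,a)-\tilde V_i(s)-C/K-2e_k-d_k.$$

Sum this over the visits to $s$ in $I'$, of which there are at least $\nu K\lfloor\sqrt n\rfloor$. Using (4), (9) and (11), we get

$$0\le\max_a\tilde Q_i(s,a)-\tilde V_i(s)\le C/K+o(1).$$

By (1), $\|\tilde Q_i-Q^*\|\le C/K+o(1)$. Since $e_i+d_i=o(1)$, these two bounds give $\|Q_i-Q^*\|+h_i\le C/K+o(1)$. As $K$ is arbitrary, (7) follows. ∎

Combining Lemmas 4–6 proves the convergence result.

**Proposition 1.** *Let the step sizes be regular and not critical. Then, for every finite MDP, initialization and exploring behavior, the scheme (2)–(3) almost surely satisfies $Q_k\to Q^*$, and $\pi_k$ is optimal for all sufficiently large $k$.*

The optimal policy need not be unique. The result also holds if, as in [6], the step size is $\alpha_{\phi_k}$, where $\phi_k$ counts the visits to the current pair. Indeed, Lemma 2 and regularity give $1\le\alpha_{\phi_k}/\alpha_k\le C$ eventually. This ratio is $\mathcal F_k$-measurable. After truncating it at $C$ and absorbing it into $\xi_k$ when applying (5), only constants change in the proofs.

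## IV. Counterexamples

### A. Critical Step Sizes

At the critical rate, the policy can sustain just enough inertia to lag behind the table. Our example uses this lag to restore an error each time discounting has reduced it. The idea of passing stale values around a ring comes from the counterexamples of Williams and Baird [16] for asynchronous policy iteration. There the schedule may simply withhold policy updates. Here every visit updates the policy, so the cycle must itself generate the regret that slows the policy down.

**Proposition 2.** *For every regular critical sequence of step sizes, there are a deterministic three-state MDP, an initialization with $R_1=0$, and a deterministic exploring behavior such that $\|Q_k-Q^*\|\ge4$ for all large $k$, and $\pi_k$ is suboptimal infinitely often.*

*Proof.* Constants in $O(\cdot)$ depend only on $c_1$ and $c_2$. We choose a small $\delta>0$, then a large integer $B_0$, then a large integer $M$.

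*The MDP.* The states are $x,y,z$, and $\gamma=1-\delta^5$. There are three kinds of action:

- Action $a$ has reward $0$ and moves along the ring $x\to y\to z\to x$.
- Action $b$, available at $x$, has reward $-1$ and stays at $x$.
- From each state there is a *jump* to each state, with reward $-H$.

Thus $V^*=0$ and $Q^*(\cdot,a)=0$, and only $a$ is optimal.

Jump entries of the table will start and remain at most $-H$. They will never acquire positive regret, so jumps serve only to steer the trajectory. In particular, the policy at $y$ and $z$ is always $a$. Define the costs

$$X_a=-Q(x,a),\quad X_b=-Q(x,b),\quad Y=-Q(y,a),\quad Z=-Q(z,a),$$

and let $X=-V(x)=\pi(x,a)X_a+\pi(x,b)X_b$. Executing a pair moves its cost toward a target:

$$X_a\to\gamma Y,\qquad Y\to\gamma Z,\qquad Z\to\gamma X,\qquad X_b\to1+\gamma X.$$

The behavior runs in phases. A phase starting at time $n$ will satisfy

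$$0\le Y\le1,\quad |Z-5|\le\delta^5,\quad 0\le X_a\le6,\quad 4\le X_b\le6,\quad \rho_n(x)\ge\delta^3\sqrt n. \tag{12}$$

*Initialization.* Set $X_a=Y=0$, $Z=5$ and $X_b=M\ge H$. Give all jump entries the value $-M$. Let $\pi_1$ choose $b$ at $x$ and $a$ elsewhere.

Start at $x$ and jump to $y$. This sets $R(x,a)=M$, leaves all other regrets zero, and makes the policy at $x$ equal to $a$. Wait at $y$ until time $M^2$. Then return to $x$ and execute $b$ until $X_b\le5$, which takes $O(M\log M)$ steps. Now (12) holds at a time in $[M^2,2M^2]$.

During the phases the four costs stay in $[0,7]$. Lemma 1, applied to the actions $a$ and $b$, then gives $\rho_k(x)^2\le M^2+98k=O(k)$.

*Exploration.* Once the phases begin, after every $B_0$ steps we insert a tour of bounded length. It executes every pair and returns to its starting state. The behavior is therefore exploring, with $p=1$ and a sufficiently large $B$.

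Consider a phase starting at $n$. Write $\ell=1/\alpha_n=\Theta(\sqrt n)$ and $\rho=\rho_n(x)$. Let $\Lambda=C_0\log(1/\delta)$, where $C_0$ is large and depends only on $c_1,c_2$. Choose $B_0$ and $M$ so that the next $\Lambda\ell$ steps contain at most $\delta^6\ell$ tour steps and have $\alpha_k\in[1/(2\ell),1/\ell]$. In these steps, tours change each cost by $O(\delta^6)$ in total. The estimates below concern these steps and show that the phase ends within them.

*Two operations.* To *refresh* a cost, execute its pair $\lceil12\ell\log(1/\delta)\rceil$ times, jumping back as needed. Whenever we do so, its target is constant up to $O(\delta^6)$. The cost therefore ends within $O(\delta^6)$ of the target.

To *train*, jump from $x$ to $x$ until the policy uses only the cheaper of $a$ and $b$. We do this only when their costs differ by at least $1$. The difference of their regrets then grows by at least $1$ per visit until the costlier action has zero regret. So training takes $O(\sqrt n)=O(\ell)$ steps. A pure policy stays unchanged as long as its action is the cheaper one.

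*One phase.* Perform the following stages.

1. Refresh $X_a$, so that $X_a\le1$. Train, which makes the policy $a$.
2. Refresh $X_b$. It ends at most $2$ and stays above $X_a+1/2$, so the policy remains $a$.
3. Refresh $Y$, then $Z$. Now $Y=5+O(\delta^5)$ and $Z\le1$.
4. Refresh $X_a$, so that $X_a=5+O(\delta^5)$. Train, which makes the policy $b$.
5. Refresh $Y$, so that $Y\le1$.
6. Execute $b$ until $X_a-X_b\le\delta^5$, then refresh $Z$. Action $b$ stays cheaper, so the policy remains $b$. Now $5-O(\delta^5)\le Z<5$.
7. Execute $b$ until $X_b\ge5+\delta^2$. Then execute $(z,a)$ until $Z\ge5$, but at most $\lceil\delta^2\ell\rceil$ times.

The upper bounds $1$, $2$ and $5$ survive the $O(\delta^6)$ errors because each refresh discounts its source by $1-\delta^5$. In Stages 6 and 7, each execution of $b$ raises $X_b$ by at least $\alpha_k/2$. These executions number $O(\ell)$ and $O(\delta^2\ell)$, respectively. Hence the phase lasts at most $\Lambda\ell$ steps. To restore (12), it remains to check $Z$ and the regret.

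*The error is restored.* In Stage 7, state $x$ is visited $O(\delta^2\ell)$ times, and $|X_a-X_b|=O(\delta^2)$. The regret of $a$ starts at zero. Since $\rho\ge c_1\delta^3\ell$, for small $\delta$ we have

$$R(x,a)=O(\delta^4\ell)\le\rho/4$$

throughout the stage. Thus $\pi(x,b)\ge3/4$, although $b$ has become the costlier action.

In the second part of Stage 7 it follows that $X\ge5+\delta^2/2$. While $Z<5$, each execution of $(z,a)$ raises $Z$ by at least $\delta^2/(8\ell)$. The allowed executions would raise it by $\delta^4/8$, which exceeds its deficit $O(\delta^5)$. So $Z$ reaches $5$, and the phase ends with $|Z-5|=O(1/\ell)\le\delta^5$.

*The regret is restored.* In Stage 4, let $G=X_a-X_b$. While $G<2\delta^2$, each execution of $(x,a)$ raises $G$ by at least $\alpha_k$. Including tours, there are therefore $O(\delta^2\ell)$ visits to $x$ with $0<G<\delta^2$. Together they add $O(\delta^4\ell)\le\rho/4$ to $R(x,b)$.

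This regret starts the stage at zero, and it is at least $\rho/\sqrt2$ when $\pi(x,b)$ first exceeds $1/2$. Up to that moment, each of its other positive increments equals $\pi(x,a)G\ge\delta^2/2$. These increments sum to at least $(1/\sqrt2-1/4)\rho$, so their squares sum to at least $\delta^2\rho/5$. By Lemma 1, at the end $n'$ of the phase,

$$\rho_{n'}(x)^2\ge\rho^2+\frac{\delta^2\rho}5\ge\delta^6n+\frac{\delta^5\sqrt n}5\ge\delta^6(n+\Lambda\ell)\ge\delta^6n'.$$

The third inequality uses $\delta\Lambda\le c_1/5$, which holds for small $\delta$.

Thus (12) holds again, and the phases continue forever. Each phase contains times at which the policy is $b$. At every time, one of $X_a,Y,Z$ is at least $4$, whereas all three optimal costs are zero. ∎

Propositions 1 and 2 give the characterization announced in the abstract. The exceptional class is narrow. The sequence $k^{-1/2}$ can fail, but regular sequences of order $k^{-1/2}\log\log k$ or $k^{-1/2}/\log\log k$ always succeed.

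### B. The Role of Clipping

Plain regret matching, used for planning in [6], replaces (3) by $R'=R+g$ and plays in proportion to $[R']^+$. It can store inertia as negative regret, so a slow table no longer protects it.

**Proposition 3.** *With plain regret matching, the conclusion of Proposition 2 holds for every regular sequence with $\alpha_k=O(k^{-1/2})$ and $k\alpha_k\to\infty$.*

*Proof.* Use the same MDP and phases, and drop the last condition of (12). Initialize with $X_b=5$ and $\pi_1(x)=a$, and wait at $y$ until a sufficiently large time. The assumptions give $\sqrt n=O(\ell)$ and $\ell=o(n)$, so step sizes still vary by at most a factor $2$ in a phase. The standard bound $\|[R']^+\|_2^2\le\|[R]^+\|_2^2+\|g\|_2^2$, applied to $a$ and $b$, keeps positive regrets of size $O(\ell)$.

In Stage 4, continue training until $R(x,a)\le-\ell$. This regret does not increase in Stages 5 and 6, and it gains only $O(\delta^4\ell)$ in Stage 7. Hence the policy remains exactly $b$, and $Z$ is restored as before.

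It remains to bound the training times. Each of $R(x,a)$ and $R(x,b)$ is nonnegative at some time in every phase. Training stops once the costlier action's regret is at most $0$ in Stage 1, or at most $-\ell$ in Stage 4. The other steps number $O(\ell\log(1/\delta))$ per phase, and each changes these regrets by at most $7$. So both stay above $-O(\ell\log(1/\delta))$. Their difference grows by at least $1$ per training step, so each training takes $O(\ell\log(1/\delta))$ steps. The phase again ends within $\Lambda\ell$ steps. ∎

## V. Conclusion

We have determined when a Blackwell strategy can replace the second timescale of Blackwell $Q$-learning. With regret matching$^+$, every regular sequence of table step sizes guarantees almost sure convergence, except those of order $1/\sqrt k$. Every regular sequence of that order fails on some three-state MDP.

Three questions remain open. Our convergence result is asymptotic and gives no bound on the time needed to identify an optimal policy. Our counterexamples use a history-dependent behavior, and we do not know whether the critical rate can fail when the agent follows $\pi_k$ with uniform exploration. For plain regret matching, Proposition 3 does not settle $\alpha_k=k^{-\theta}$ with $\theta<1/2$ or $\theta=1$.
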